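# Matrix Multiplication and the Width of Recurrent Neural Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

ReLU Elman networks can represent every regular language model (LM) exactly. The known construction spends $ns$ neurons on a probabilistic automaton with $n$ states and $s$ symbols. We ask how many neurons are needed and find that the answer is tied to the complexity of matrix multiplication. Fast algorithms for multiplying a $\sqrt s\times\sqrt s$ matrix by a $\sqrt s\times n$ matrix yield narrow networks with two hidden output layers. Conversely, narrow constructions whose weights are affine in the transition probabilities yield fast algorithms. For $s=n^2$, the optimal width of such a construction is $n^{\omega+o(1)}$, where $\omega\le 9/4$ is the matrix multiplication exponent. We also prove lower bounds for arbitrary weights, which match our exponents for large alphabets and in the limit of small ones. If the output function has no hidden layer and $s\ge n$, the known construction is asymptotically optimal within a factor of two.

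## 1 Introduction

Comparing neural LMs with automata gives a precise account of the distributions they can represent. Svete et al. (2024) carry out this comparison for Elman recurrent neural networks (RNNs; Elman, 1990) and probabilistic finite-state automata (PFSAs). They show that a ReLU Elman LM can reproduce any PFSA in real time, even a non-deterministic one. Such an existence result raises the question of how large the network has to be.

A PFSA updates a vector of $n$ probabilities with one of $s$ matrices, chosen by the input symbol. An Elman RNN has a single recurrence matrix. Svete et al. therefore compute all $s$ updates and discard $s-1$ of them, which takes $ns$ neurons. Is this waste unavoidable?

Earlier work suggests that it is. Svete and Cotterell (2023) report an $\Omega(ns)$ bound for Heaviside networks simulating deterministic PFSAs, based on separate lower bounds in $n$ and in $s$. Svete et al. (2024) conjecture that those lower bounds extend to their setting. We know of no smaller construction for general PFSAs.

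We show that choosing among $s$ matrices is itself a matrix product, and that an RNN can evaluate it with a fast algorithm. Our contributions are the following. *(1)* We construct exact real-time simulations that are polynomially narrower than $ns$. *(2)* We prove that, for constructions affine in the transition probabilities, the optimal exponent equals an exponent of matrix multiplication. *(3)* We prove lower bounds for all networks, whatever their weights. Table 1 gives an overview.

| Hidden output layers | Regime | Weights | Optimal width | Result |
|---|---|---|---|---|
| $L\ge2$ | $s=n^\sigma$, any $\sigma>0$ | affine | $n^{\omega(\sigma/2,\,\sigma/2,\,1)+o(1)}$ | Thm. 4 |
| $L\ge2$ | $s=n^\sigma$, $\sigma\ge4$ | arbitrary | $s^{1+o(1)}$ | Cor. 6 |
| $L\ge0$ | $n\ge s^{\kappa(\epsilon)}$ | arbitrary | $\Omega(n\sqrt s)$ and $O(ns^{1/2+\epsilon})$ | Cor. 6 |
| $L=0$ | $s\ge n$ | arbitrary | between $(n-3)s/2$ and $ns$ | Thm. 7 |

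*Table 1: The width needed to simulate all PFSAs with $n$ states and $s$ symbols, for fixed $L$.*

## 2 Preliminaries

Throughout, $\Sigma$ is an alphabet of $s\ge2$ symbols, $\overline\Sigma=\Sigma\cup\{\mathrm{EOS}\}$, and $n\ge2$. State vectors are rows. The all-ones vector $\mathbf 1$ and the unit vectors $e_i$ are columns.

### 2.1 Regular Language Models

A **PFSA** with $n$ states consists of a rational probability vector $\lambda$ and non-negative rational $n\times n$ matrices $T=(T_a)_{a\in\Sigma}$ such that $\rho=\mathbf 1-\sum_aT_a\mathbf 1$ is non-negative. We assume that every state lies on an accepting path of positive weight.

The **forward vector** of a string $u=a_1\cdots a_t$ is $x(u)=\lambda T_{a_1}\cdots T_{a_t}$, and the probability of $u$ is $x(u)\rho$. Put $f_b=T_b\mathbf 1$ for $b\in\Sigma$ and $f_{\mathrm{EOS}}=\rho$. The next-symbol probabilities are then
$$p(b\mid u)=\frac{x(u)f_b}{x(u)\mathbf 1}.$$

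### 2.2 Recurrent Neural Language Models

**Definition 1.** An **Elman LM of width $W$ and output depth $L$** has hidden states in $\mathbb R^W$ given by
$$h(\varepsilon)=\eta,\qquad h(ua)=\mathrm{ReLU}\big(h(u)U+v_a\big).$$
A perceptron with $L$ hidden ReLU layers of width $W$ and an affine last layer maps $h(u)$ to $z(u)\in\mathbb R^{\overline\Sigma}$. The next-symbol distribution is $\mathrm{softmax}(\log z(u))$, where non-positive numbers have logarithm $-\infty$.

The vector $v_a$ combines the input embedding and the bias. Narrower layers are padded with idle neurons. The case $L=0$ covers the exact softmax simulation of Svete et al. (2024).

The network **simulates** a PFSA if, for every $u$ with $x(u)\neq0$, there is a $c(u)>0$ such that
$$z_b(u)=c(u)\,x(u)f_b\qquad\text{for all }b\in\overline\Sigma. \tag{1}$$
Simulation implies weak equivalence, that is, equality of the two distributions over strings. The converse holds for PFSAs of full support, the only ones used in our lower bounds.

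**Definition 2.** Let $W_L(n,s)$ be the least $W$ such that every PFSA with $n$ states and $s$ symbols is simulated by an Elman LM of width $W$ and output depth $L$. Define $W^{\mathrm{aff}}_L(n,s)$ in the same way, but require that, for each fixed $\lambda$, the network's parameters be affine functions of the entries of $T$.

The construction of Svete et al. is affine, and output layers can copy a non-negative hidden state. Hence $W_L\le W_L^{\mathrm{aff}}\le ns$.

### 2.3 Matrix Multiplication

The **rank** $R(l,m,n)$ is the least number of terms in an identity
$$AB=\sum_r\alpha_r(A)\,\beta_r(B)\,\Gamma_r$$
for $l\times m$ matrices $A$ and $m\times n$ matrices $B$. Here $\alpha_r,\beta_r$ are linear forms and $\Gamma_r$ are constant matrices. The exponent $\omega(a,b,c)$ is defined by
$$R(t^{a+o(1)},t^{b+o(1)},t^{c+o(1)})=t^{\omega(a,b,c)+o(1)},$$
and $\omega=\omega(1,1,1)$. It is symmetric, monotone, homogeneous of degree one, and the same over all fields of characteristic zero (Lotti and Romani, 1983; Bürgisser et al., 1997, Ch. 15).

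Our theorems hold whatever the values of these exponents. For numerical consequences we use the following recent bounds.

**Theorem 1** (OpenAI, 2026; Uznański, 2026, Cor. 1.2). *In characteristic zero, $\omega\le9/4$. Moreover, $\omega(1,1,\kappa)=2$ for $0\le\kappa\le1/2$, and $\omega(1,1,\kappa)\le1+\kappa+\frac1{4\kappa}$ for $\kappa\ge1$.*

## 3 Narrow Simulation

A ReLU neuron cannot multiply two real numbers, but it can multiply a bounded number by a bit. This suggests a variant of rank.

**Definition 3.** The **gated rank** $G(m,n)$ is the least number of terms in an identity
$$e_ie_j^\top Y=\sum_r g_r(i,j)\,\beta_r(Y)\,\Gamma_r\qquad(i,j\in[m],\ Y\in\mathbb Q^{m\times n}), \tag{2}$$
where $g_r(i,j)\in\{0,1\}$, the $\beta_r$ are rational linear forms, and $\Gamma_r\in\mathbb Q^{m\times n}$.

The left-hand side moves row $j$ of $Y$ to row $i$ and erases the other rows.

**Theorem 2.** *Let $m=\lceil\sqrt{s+1}\,\rceil$. Then*
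$$W_L^{\mathrm{aff}}(n,s)\le4\,G(m,n)\quad(L\ge2),\qquad W_L(n,s)\le4\,G(m,n)+O(s^{7/2})\quad(L\ge0).$$
*The networks have rational weights, and their hidden values after $t$ symbols have $O(t+1)$ bits.*

*Proof intuition.* Arrange the symbols in an $m\times m$ grid, and store the forward vector in row $i$ of an $m\times n$ array when the next symbol is $(i,j)$. One fixed linear map computes the $m$ updates for that grid row, and the correct one appears in row $j$. It must then move to row $i'$, where $(i',j')$ is the following symbol.

In real time, selecting row $j$ and writing row $i'$ have to happen in the same layer. Together they are a multiplication by $e_{i'}e_j^\top$, which (2) performs. The hidden state lags behind the input, and the output layers catch up. See App. A. ∎

The schoolbook algorithm gives $G(m,n)\le m^2n$, which recovers width $O(ns)$. The algorithm of Strassen (1969) already gives $O(ns^{0.904})$ for $s\le n^2$ and $L\ge2$. In general, binary gates cost nothing in the exponent.

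**Lemma 3.** *For fixed $a,c,\epsilon>0$, we have $G(m,n)=O(t^{\omega(a,a,c)+\epsilon})$ whenever $m\le t^a$ and $n\le t^c$.*

## 4 Lower Bounds on the Width

All lower bounds in this section allow real weights and unlimited precision.

### 4.1 Affine Constructions

Our main result is that Theorem 2 has a converse.

**Theorem 4.** *Fix $L\ge2$ and $\sigma>0$, and let $s=\lceil n^\sigma\rceil$. Then*
$$W^{\mathrm{aff}}_L(n,s)=n^{\omega(\sigma/2,\,\sigma/2,\,1)+o(1)}.$$
*In particular, $W_L^{\mathrm{aff}}(n,n^2)=n^{\omega+o(1)}$. The lower bound also holds for $L=0$ and $L=1$.*

*Proof intuition.* After $k$ symbols, every output is a sum over walks through the network, and there are about $W^k$ walks. In an affine construction, each walk contributes a product of affine forms in $T$. Thus about $W^k$ such products span all prefix probabilities of length $k$.

If we group the odd and the even positions, these probabilities are the entries of one large matrix product, of shape roughly $s^{k/2}\times n^k\times s^{k/2}$. So $W^k$ bounds its rank, and we let $k$ grow. A divisibility argument removes the unknown factor $c(u)$ in (1). See App. B. ∎

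### 4.2 Arbitrary Weights

**Theorem 5.** *For every $L\ge0$ there is a $c_L>0$ such that*

*(a) $W_L(n,s)\ge c_L\,n\sqrt s$ if $s\le n^2$;*

*(b) $W_L(n,s)\ge c_L\,s^{1-1/n}/\log s$ if $s\ge2n$.*

*Proof intuition.* Part (a) counts parameters. This cannot give (b), because the input embeddings alone have as many parameters as the automaton once $W\ge n^2$.

For (b), take algebraically independent transition probabilities. The outputs after $k$ symbols lie in a $\mathbb Q$-vector space of dimension about $W^k$, so a valuation takes at most that many values on them. We construct a valuation that must take about $(s/k)^{k(1-1/n)}$ values, whatever the factors $c(u)$. Quantifier elimination transfers the bound to rational automata. See App. C. ∎

**Corollary 6.** *Fix $L$.*

*(a) For every $\epsilon>0$ there is a $\kappa$ such that $\Omega(n\sqrt s)\le W_L(n,s)\le O(ns^{1/2+\epsilon})$ for all $n\ge s^\kappa$.*

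*(b) If $L\ge2$ and $s=\lceil n^\sigma\rceil$ for a fixed $\sigma\ge4$, then $W_L(n,s)=s^{1+o(1)}$.*

*(c) If $L\ge2$ and $\omega=2$, then $W_L(n,\lceil n^\sigma\rceil)=n^{\max(1+\sigma/2,\ \sigma)+o(1)}$ for every $\sigma>0$.*

Part (a) includes $L=0$. For automata with many states, the architecture of Svete et al. thus needs a factor of only about $\sqrt s$ in place of $s$.

### 4.3 Output Functions without Hidden Layers

For large alphabets, the same architecture admits no such saving.

**Theorem 7.** *If $s\ge n$, then $(n-3)s/2\le W_0(n,s)\le ns$.*

*Proof intuition.* With $s\ge n$ and $L=0$, an affine image of the hidden state must be proportional to the current forward vector, so the network cannot lag. Some $n+1$ prefixes activate the same neurons on every next symbol. Their pre-activations and the output layer determine all transition matrices from about $2nW+ns$ numbers. These matrices have $n^2s$ independent entries. See App. D. ∎

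## 5 Discussion

**Width and the exponent $\omega$.** For $s=n^2$, adding two hidden output layers reduces the optimal width from $\Theta(n^3)$ to at most $n^{9/4+o(1)}$. Affine constructions of width $n^{2+o(1)}$ exist if and only if $\omega=2$. For arbitrary weights, $L\ge2$ and $\sigma\le2$, our bounds place the exponent between $1+\sigma/2$ and $1+\sigma/2+\sigma^2/16$. The product bound $\Omega(ns)$ therefore holds in the regime of Theorem 7 but fails in general.

**Where to place depth.** Pascanu et al. (2014) distinguish deep outputs from deep transitions. With two ReLU layers per input symbol, writing and selecting a row can occupy separate layers, and width $O(n\sqrt s)$ suffices (Remark 8). For $n=\lceil\log_2s\rceil$ this is $O(\sqrt s\log s)$. An Elman LM of any fixed output depth needs $\Omega(s/\log s)$ by Theorem 5(b). This nearly quadratic separation holds for arbitrary weights.

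**Compressing automata into networks.** The use of one neuron per state–symbol pair goes back to Minsky (1954). Dewdney (1977) and Indyk (1995) compress unweighted deterministic automata by arranging *states* in a grid, and our grid of symbols follows that idea. Their networks store one discrete state, whereas a non-deterministic PFSA requires a vector of probabilities.

**Tensor decompositions in neural networks.** Sutskever et al. (2011) and Lizaire et al. (2024) factor the transition tensor of a multiplicative RNN. The tensor we factor is independent of the automaton, and our networks have no multiplicative units. Romera and Bárcena-Petisco (2025) use Strassen's algorithm in feedforward networks whose task is to approximate matrix products. Here the task involves only one vector–matrix product per step, and matrix multiplication arises from the real-time constraint.

**Origins of the proof techniques.** Extracting multilinear parts and splitting an iterated matrix product into odd and even positions are ideas of Nisan and Wigderson (1997). Arguments by transcendence degree are classical (Bürgisser et al., 1997, Ch. 5). The counting step in Theorem 5(b) is in the style of the sum–difference arguments of Katz and Tao (1999).

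## 6 Conclusion

An Elman LM does not have to compute every possible transition of a PFSA in order to follow one. Fast matrix multiplication avoids much of this work. Among affine constructions with at least two hidden output layers, it determines the optimal exponent exactly. For large alphabets, and in the limit of small ones, no choice of weights achieves a better exponent.

## Limitations

The converse in Theorem 4 assumes affine parameters. We have not excluded that non-linear preprocessing of the automaton gives a smaller exponent when $\sigma<4$. We also do not know whether one hidden output layer achieves the width that two do.

Our lower bounds concern exact simulation and fixed output depth. They hold for almost all transition probabilities in the sense of Lemma 10, but need not hold for automata whose weights have few bits. The constructions inherit the large constants of fast matrix multiplication, and we do not address learning.

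## References

- P. Bürgisser, M. Clausen, and M. A. Shokrollahi. 1997. *Algebraic Complexity Theory*. Springer.
- A. K. Dewdney. 1977. Threshold matrices and the state assignment problem for neural nets. *Southeastern Conference on Combinatorics, Graph Theory and Computing*.
- J. L. Elman. 1990. Finding structure in time. *Cognitive Science* 14.
- A. J. Engler and A. Prestel. 2005. *Valued Fields*. Springer.
- P. Indyk. 1995. Optimal simulation of automata by neural nets. *STACS*.
- N. H. Katz and T. Tao. 1999. Bounds on arithmetic projections, and applications to the Kakeya conjecture. *Mathematical Research Letters* 6.
- M. Lizaire, M. Rizvi-Martel, M. Gamal Abdel Hameed, and G. Rabusseau. 2024. A tensor decomposition perspective on second-order RNNs. *ICML*.
- G. Lotti and F. Romani. 1983. On the asymptotic complexity of rectangular matrix multiplication. *Theoretical Computer Science* 23.
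- M. Minsky. 1954. *Neural Nets and the Brain Model Problem*. PhD thesis, Princeton University.
- N. Nisan and A. Wigderson. 1997. Lower bounds on arithmetic circuits via partial derivatives. *Computational Complexity* 6.
- OpenAI. 2026. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math.
- R. Pascanu, C. Gulcehre, K. Cho, and Y. Bengio. 2014. How to construct deep recurrent neural networks. *ICLR*.
- G. Romera and J. A. Bárcena-Petisco. 2025. A theoretical analysis on the resolution of parametric PDEs via neural networks designed with Strassen algorithm. arXiv:2501.06539.
- V. Strassen. 1969. Gaussian elimination is not optimal. *Numerische Mathematik* 13.
- I. Sutskever, J. Martens, and G. Hinton. 2011. Generating text with recurrent neural networks. *ICML*.
- A. Svete and R. Cotterell. 2023. Recurrent neural language models as probabilistic finite-state automata. arXiv:2310.05161.
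- A. Svete, F. Nowak, A. Mohamed Sahabdeen, and R. Cotterell. 2024. Lower bounds on the expressivity of recurrent neural language models. arXiv:2405.19222.
- P. Uznański. 2026. Rectangular matrix multiplication from polynomial products. arXiv:2610.10494.

## A Construction of the Networks

### Proof of Theorem 2

Take an identity (2) with $G=G(m,n)$ terms. The $m^2$ maps $Y\mapsto e_ie_j^\top Y$ are linearly independent, and their images span $\mathbb Q^{m\times n}$. Hence $G\ge m^2$ and $G\ge mn$. Rescale $\beta_r$ and $\Gamma_r$ so that $|\beta_r(Y)|\le1$ for $Y\in[0,1]^{m\times n}$.

**Rewriting the forward recurrence.** Add a dummy symbol $\#$ with $T_\#=I$, and fix an injection of $\Sigma\cup\{\#\}$ into $[m]^2$. Write $T_{ij}$ for the matrix of the symbol at $(i,j)$, and set $T_{ij}=0$ at unused positions.

For an input $a_1a_2\cdots$, put $a_t=\#$ and $x_t=\lambda$ when $t\le0$, and $x_t=x(a_1\cdots a_t)$ otherwise. Then $x_t=x_{t-1}T_{a_t}$ for all integers $t$. Let $(i_t,j_t)$ be the position of $a_t$.

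Define a linear map $\mathcal T$ on $m\times n$ matrices, row by row, by
$$\mathcal T(X)[j,\cdot]=\sum_iX[i,\cdot]\,T_{ij}.$$
Let $X_t=e_{i_t}x_{t-1}$. Row $j$ of $\mathcal T(X_t)$ is $x_{t-1}T_{i_tj}$. So all its entries lie in $[0,1]$, and its row $j_t$ is $x_t$. Consequently,
$$X_t=e_{i_t}e_{j_{t-1}}^\top\,\mathcal T(X_{t-1}).$$
Define
$$\gamma_{t,r}=g_r(i_t,j_{t-1}),\qquad d_{t,r}=\gamma_{t,r}\big(1+\beta_r(\mathcal T(X_{t-1}))\big).$$
By (2),
$$X_t=\sum_r(d_{t,r}-\gamma_{t,r})\,\Gamma_r. \tag{3}$$

**The recurrent layer.** Let $J_t$ be the one-hot encoding of $j_t$, and $C_t$ that of the pair $(i_t,j_{t-1})$. We maintain the invariant
$$h_t=(J_t,\ C_t,\ \gamma_{t-1},\ d_{t-1}),$$
and take its value at $t=0$ as $\eta$. Both $X_{t-1}$, by (3), and $\gamma_{t,r}=\sum_{i,j}g_r(i,j)C_t[i,j]$ are linear functions of $h_t$. The following is therefore one Elman update:
$$\begin{aligned}
J_{t+1}[j]&=\mathrm{ReLU}\big(\mathbb 1\{j_{t+1}=j\}\big),\\
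C_{t+1}[i,j]&=\mathrm{ReLU}\big(\mathbb 1\{i_{t+1}=i\}+J_t[j]-1\big),\\
\gamma_{t,r}&=\mathrm{ReLU}\Big(\sum_{i,j}g_r(i,j)C_t[i,j]\Big),\\
d_{t,r}&=\mathrm{ReLU}\Big(\beta_r(\mathcal T(X_{t-1}))+2\sum_{i,j}g_r(i,j)C_t[i,j]-1\Big).
\end{aligned}$$
The last line is correct because $\mathrm{ReLU}(\beta+2\gamma-1)=\gamma(1+\beta)$ for $|\beta|\le1$ and $\gamma\in\{0,1\}$. The layer has $m+m^2+2G\le4G$ neurons.

**Two hidden output layers.** The first layer copies $J_t$ and computes $\gamma_t,d_t$ by the formulas above. By (3), $X_t$ is linear in its output. The second layer has the $mn$ neurons
$$\mathrm{ReLU}\big(\mathcal T(X_t)[j,q]+J_t[j]-1\big)=\mathbb 1\{j=j_t\}\,x_t[q].$$
The last layer gives neuron $(j,q)$ the weight $f_b[q]$ in output $b$, so $z_b=x_tf_b$. Thus (1) holds with $c=1$.

No hidden layer has more than $4G$ neurons. The coefficients in (3) do not depend on $T$, and each layer applies $\mathcal T$ at most once. The vectors $f_b$ and, for fixed $\lambda$, the vector $\eta$ are affine in $T$. Hence the construction is affine.

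**No hidden output layer.** Add to $h_t$ the one-hot encoding of $a_t$. For each $j\in[m]$, $a,a'\in\Sigma\cup\{\#\}$ and $b\in\overline\Sigma$, also add the neuron
$$\mathrm{ReLU}\Big(\mathcal T(X_{t-2})[j,\cdot]\,T_aT_{a'}f_b+\mathbb 1\{j_{t-2}=j\}+\mathbb 1\{a_{t-1}=a\}+\mathbb 1\{a_t=a'\}-3\Big).$$
The first three summands are linear in $h_{t-1}$, and the fourth is supplied by the input. We again initialize with the values at $t=0$.

The first summand lies in $[0,1]$. The neuron is therefore zero unless all three indicators equal one, in which case it equals $x_tf_b$. Summing over $(j,a,a')$ gives $z_b=x_tf_b$. This costs $s+1+m(s+1)^3=O(s^{7/2})$ further neurons.

**Depth and precision.** In both constructions, additional output layers can copy their input. All hidden values lie in $[0,2]$. If $N$ is a common denominator of the parameters, then $N^{t+1}h_t$ is integral, which gives the precision bound. ∎

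**Remark 8.** Suppose that two layers are available per symbol. The first can compute $J_t$ and $X_t[i,q]=\mathrm{ReLU}(x_{t-1}[q]+\mathbb 1\{i_t=i\}-1)$. The second can compute $\mathrm{ReLU}(\mathcal T(X_t)[j,q]+J_t[j]-1)$, whose rows sum to $x_t$. The width is $m(n+1)$.

### Proof of Lemma 3

Write $\omega'=\omega(a,a,c)$. Fix $t_0>1$ and a rational algorithm of shape $(\lceil t_0^a\rceil,\lceil t_0^a\rceil,\lceil t_0^c\rceil)$ with at most $t_0^{\omega'+\epsilon/2}$ terms. Suppose its forms $\alpha_r$ take $d$ distinct values in total on matrix units.

Let $N=\lceil\log t/\log t_0\rceil$. The $N$-th tensor power of this algorithm has $O(t^{\omega'+\epsilon/2})$ terms and restricts to an algorithm of shape $(m,m,n)$. A matrix unit is a tensor product of matrix units. So the new forms $\alpha_r$ take at most $(N+1)^d$ values on matrix units, each a product of $N$ of the original values.

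Split each term according to
$$\alpha_r(e_ie_j^\top)=\sum_v v\cdot\mathbb 1\{\alpha_r(e_ie_j^\top)=v\},$$
and absorb $v$ into $\Gamma_r$. This gives (2) with $O(t^{\omega'+\epsilon/2}(N+1)^d)=O(t^{\omega'+\epsilon})$ terms. ∎

## B Proof of the Lower Bound for Affine Constructions

From here on, $\lambda=(1/n,\dots,1/n)$. Let $\Omega\subset\mathbb R^{n^2s}$ be the open set of those $T$ with positive entries for which $\rho$ is positive. Its rational points are PFSAs of full support. For a string $w$, let $P_w=x(w)\mathbf 1$, a polynomial in the entries of $T$. For $b\in\Sigma$, condition (1) reads $z_b(w)=c(w)P_{wb}$.

**Lemma 9.** *Fix $W,L,k$ and $b$. There is a set $\mathcal M_b$ of at most*
$$M=s(W+1)^{k+L+1}$$
*monomials in the network's parameters, each of degree at most $K=k+L+2$, such that $z_b(w)$ is an integer combination of $\mathcal M_b$ for every $w\in\Sigma^k$. The coefficients depend only on $w$ and on which neurons are active.*

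*Proof.* Each coordinate of $\eta$ is a monomial of degree one. Suppose that each neuron of one layer is a combination of a fixed set of at most $\mu$ monomials, where $\mu\ge s$. A neuron of the next layer is either zero or a weighted sum of these $W$ neurons plus one of at most $s$ possible biases. It thus needs at most $W\mu+s\le(W+1)\mu$ monomials, and the degree grows by at most one. There are $k+L+1$ such steps. ∎

### Proof of Theorem 4

The upper bound follows from Theorem 2 and Lemma 3 with $a=\sigma/2$, $c=1$ and $t=O(n)$.

For the lower bound, fix any $L\ge0$ and an even $k\ge2$. Let $n$ be large, and consider an affine construction of width $W$. Reserve two symbols $b,b'$. From the others, choose disjoint sets $\Sigma_1,\dots,\Sigma_k$ of size $s'=\lfloor(s-2)/k\rfloor$. Below, $w=a_1\cdots a_k$ ranges over $\Sigma_1\times\dots\times\Sigma_k$.

Let $\mathcal V_t$ be the set of variables $T_a[q,q']$ with $a\in\Sigma_t$. A **simple product** is a polynomial $\ell_1(\mathcal V_1)\cdots\ell_k(\mathcal V_k)$ in which each $\ell_t$ is a linear form.

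**Step 1: The outputs are polynomials.** List the finitely many pre-activations that occur on strings of length at most $k$, in an order in which they can be evaluated. If the earlier ones have constant signs on a non-empty open subset of $\Omega$, then the next one is a polynomial in $T$ there. It either vanishes identically or has a constant non-zero sign on a smaller non-empty open set.

We thus reach an open set $\Omega'\neq\emptyset$ on which all signs are constant. By Lemma 9, $z_b(w)$ agrees on $\Omega'$ with a polynomial $Z_{w,b}$. All the $Z_{w,b}$ lie in the span of the same $M$ products, each of at most $K$ affine forms.

At rational points of $\Omega'$, condition (1) gives $Z_{w,b}>0$ and
$$Z_{w,b}\,P_{wb'}=Z_{w,b'}\,P_{wb}. \tag{4}$$
By density, (4) is an identity of polynomials.

**Step 2: The scale factor has small degree.** We claim that $P_{wb}$ is irreducible. It is homogeneous of degree one in the entries of each of $k+1$ matrices, so in a factorization each matrix occurs in exactly one factor. If there were two non-constant factors, two consecutive matrices $A,B$ would belong to different ones. Setting the other matrices to $I$ would then write $\lambda AB\mathbf 1$ as a linear form in $A$ times a linear form in $B$. This is impossible, since that bilinear form has rank $n\ge2$.

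The polynomial $P_{wb}$ does not divide $P_{wb'}$, which is free of $T_b$. By (4),
$$Z_{w,b}=c_wP_{wb}$$
for a non-zero polynomial $c_w$ of degree at most $K-(k+1)=L+1$.

**Step 3: Removing the scale factor.** Fix $J\subseteq[k]$, and let $y$ denote all variables outside $\bigcup_{t\in[k]\setminus J}\mathcal V_t$. For a polynomial $F$, let $[F]_J$ be the sum of its terms that have degree exactly one in each $\mathcal V_t$ with $t\in[k]\setminus J$.

Let $F$ be a product of at most $K$ affine forms, and let $\ell_{i,t}$ be the part of its $i$-th factor that is linear in $\mathcal V_t$. For every real value $y_0$ of $y$, the polynomial $[F]_J(y_0,\cdot)$ is a linear combination of products $\prod_{t\in[k]\setminus J}\ell_{i_t,t}$. There are at most $K^k$ of these, and they do not depend on $y_0$. Collecting them for the $M$ products of Step 1 gives at most $MK^k$ generators. Their span $\mathcal S_J$ contains $[Z_{w,b}]_J(y_0,\cdot)$ for all $w$ and $y_0$.

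Now fix $w$ and a monomial that occurs in $c_w$. Let $J$ be the set of $t$ such that this monomial contains a variable of $\mathcal V_t$. Then $|J|\le L+1$. Since $P_{wb}$ is homogeneous of degree one in every $\mathcal V_t$,
$$[Z_{w,b}]_J=c'_w(y)\,P_{wb},$$
where $c'_w$ consists of the terms of $c_w$ that involve only $y$. By the choice of $J$, we have $c'_w\ne0$. Hence $P_{wb}(y_0,\cdot)\in\mathcal S_J$ for a dense set of $y_0$, and by continuity for all $y_0$.

In particular, we may set $T_b=I$, which turns $P_{wb}$ into $P_w$, and set each $T_{a_t}$ with $t\in J$ to any matrix unit. By multilinearity, $P_w$ is the sum of these specializations, each multiplied by one variable from every $\mathcal V_t$ with $t\in J$. Multiplying a generator of $\mathcal S_J$ by such variables gives a simple product.

There are at most $2^k$ choices of $J$ and $(n^2s)^{L+1}$ choices of these variables. So all the $P_w$ lie in the span of a common set of at most
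$$(2K)^k\,(n^2s)^{L+1}M \tag{5}$$
simple products.

**Step 4: Extracting a matrix product.** Set to zero the variables of $\mathcal V_1$ outside the first row of their matrix, and those of $\mathcal V_k$ outside the first column. With $q_0=q_k=1$ and $\mathbf q=(q_1,\dots,q_{k-1})$,
$$nP_w=\sum_{\mathbf q\in[n]^{k-1}}\ \underbrace{\prod_{t\text{ odd}}T_{a_t}[q_{t-1},q_t]}_{A[(a_1,a_3,\dots),\ \mathbf q]}\ \ \underbrace{\prod_{t\text{ even}}T_{a_t}[q_{t-1},q_t]}_{B[\mathbf q,\ (a_2,a_4,\dots)]}.$$
The entries of $A$ list, without repetition, all monomials with one surviving variable from each odd $\mathcal V_t$. The same holds for $B$ and the even $\mathcal V_t$. The products of an entry of $A$ with an entry of $B$ are distinct monomials. Linear identities among them therefore remain valid when the entries are treated as independent variables.

Each simple product is now a linear form in $A$ times a linear form in $B$, and the polynomials $nP_w$ are the entries of $AB$. By (5),
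$$R\big(s'^{\,k/2},\,n^{k-1},\,s'^{\,k/2}\big)\le(2K)^k(n^2s)^{L+1}s\,(W+1)^{k+L+1}.$$

**Step 5: Passing to exponents.** Let $\tau=\liminf_{n\to\infty}\log_nW_L^{\mathrm{aff}}(n,\lceil n^\sigma\rceil)$. For fixed $k$ we have $s'=n^{\sigma+o(1)}$, so
$$(k-1)\,\omega\!\left(\tfrac\sigma2,1,\tfrac\sigma2\right)\le\omega\!\left(\tfrac{\sigma k}2,\,k-1,\,\tfrac{\sigma k}2\right)\le(L+1)(2+\sigma)+\sigma+(k+L+1)\tau.$$
Dividing by $k$ and letting $k\to\infty$ gives $\tau\ge\omega(\sigma/2,1,\sigma/2)=\omega(\sigma/2,\sigma/2,1)$. ∎

## C Proofs of the Bounds for Arbitrary Weights

Call $T\in\Omega$ **generic** if its entries are algebraically independent over $\mathbb Q$. Generic points are dense in $\Omega$. Condition (1) makes sense for them, although they are not rational.

**Lemma 10.** *Fix $n,s,W,L$ and a length $\ell$. Suppose that for no generic $T$ does a network of width $W$ and output depth $L$ satisfy (1) on all strings of length at most $\ell$. Then there is a non-zero polynomial $F$ such that no $T\in\Omega$ with $F(T)\ne0$ is simulated by such a network. In particular, $W_L(n,s)>W$.*

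*Proof.* Let $Z$ be the set of $T\in\Omega$ for which some such network satisfies (1) up to length $\ell$. This set is first-order definable over the reals. By the Tarski–Seidenberg theorem, membership in $Z$ is determined by the signs of finitely many non-zero polynomials. Let $F$ be their product.

If $T\in Z$ and $F(T)\neq0$, then $Z$ contains a neighborhood of $T$, and hence a generic point. So $F$ vanishes on $Z$. It does not vanish at all rational points of $\Omega$. ∎

Each argument below inspects strings whose length is bounded in terms of $n,s,W$. By Lemma 10, we may assume that $T$ is generic.

We need one consequence of genericity. Fix a symbol $o$.

**Lemma 11.** *For generic $T$, any $n$ of the vectors $\lambda T_o^t$, $t\ge0$, are linearly independent. The same holds for the vectors $T_o^t\mathbf 1$.*

*Proof.* Each relevant determinant is a polynomial in the entries of $T_o$ with rational coefficients. At $T_o=\mathrm{diag}(1,\dots,n)$ it is a non-zero multiple of a generalized Vandermonde determinant with distinct positive nodes, which is non-zero. It therefore does not vanish at a generic point. ∎

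### Proof of Theorem 5(a)

Let $\mathbb K$ be the field generated by the network's parameters. Their number is
$$(L+1)(W^2+W)+sW+(W+1)(s+1)\le2(L+1)W^2+4sW.$$
A ReLU returns its argument or zero, so all outputs lie in $\mathbb K$. By (1), so do the conditional probabilities, and hence the prefix probabilities $P_u$, for $|u|\le2n$.

Let $X$ have rows $\lambda T_o^i$ and let $Y$ have columns $T_o^j\mathbf 1$, for $0\le i,j<n$. Both are invertible by Lemma 11, and $(XT_aY)_{ij}=P_{o^iao^j}\in\mathbb K$. Thus every $T_a$ has entries in the field generated by $\mathbb K$ and the entries of $T_o$. Comparing transcendence degrees gives
$$\tfrac12n^2s\le n^2(s-1)\le2(L+1)W^2+4sW.$$
Hence $W\ge n\sqrt{s/(8(L+1))}$ or $W\ge n^2/16$. For $s\le n^2$, the second bound is at least $n\sqrt s/16$. ∎

### Proof of Theorem 5(b)

We may assume that $W<s$ and, by adjusting $c_L$, that $s$ is large. Let $k=\lceil\log_2s\rceil$. Reserve symbols $b_1,\dots,b_n$. From the others, choose disjoint sets $\Sigma_1,\dots,\Sigma_k$ of size $s'=\lfloor(s-n)/k\rfloor\ge s/(4k)$. Let $w=a_1\cdots a_k$ range over the $S=s'^{\,k}$ strings in $\Sigma_1\times\dots\times\Sigma_k$.

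**Step 1: A valuation.** Order the group $\mathbb Z\times\mathbb Z^{\Sigma\times[n]}$ lexicographically, and let $\delta_{a,q}$ be the unit vectors of its second factor. Assign values to the entries of $T$ as follows:

- $T_a[q,q]$ has value $(0,\delta_{a,q})$ for $a\in\bigcup_t\Sigma_t$ and $q\in[n]$;
- $T_{b_q}[q,q]$ has value $(0,0)$ for $q\in[n]$;
- every other entry has value $(1,0)$.

The value of a monomial is the sum of the values of its factors, and the value of a polynomial is the least value of its monomials. Since $T$ is generic, this defines a valuation $\nu$ on $\mathbb Q(T)$ that is trivial on $\mathbb Q$. Every valuation extends to every larger field, with values in a possibly larger ordered abelian group (Chevalley's theorem; Engler and Prestel, 2005, §3.1). Extend $\nu$ to $\mathbb R$.

Exactly one monomial of $P_{wb_q}$ has a value with first coordinate zero, namely that of the path which stays in state $q$. Put $\phi_q(w)=(0,\sum_t\delta_{a_t,q})$. Then (1) gives
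$$\nu\big(z_{b_q}(w)\big)=\nu\big(c(w)\big)+\phi_q(w). \tag{6}$$
Each map $\phi_q$ is injective, and different $\phi_q$ use disjoint coordinates.

**Step 2: There are few values.** Let $\Lambda_q=\{\nu(z_{b_q}(w))\}_w$. Non-zero real numbers with distinct values are linearly independent over $\mathbb Q$, because a non-trivial combination of them has a unique term of least value. By Lemma 9, the numbers $z_{b_q}(w)$ span a $\mathbb Q$-vector space of dimension at most $M$. Hence $|\Lambda_q|\le M$.

**Step 3: There are many values.** Form a hypergraph on the disjoint union of $\Lambda_1,\dots,\Lambda_n$. Each $w$ gives an edge that contains the vertex $\nu(z_{b_q}(w))$ of $\Lambda_q$ for every $q$. Put $\Delta=S/(nM)$. Repeatedly delete a vertex lying in fewer than $\Delta$ remaining edges, together with those edges. Fewer than $nM\Delta=S$ edges are deleted. A non-empty hypergraph of minimum degree at least $\Delta$ therefore remains.

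Fix one of its vertices in $\Lambda_1$. For $q=1,\dots,n-1$, choose a remaining edge $w_q$ through the current vertex, and move to that edge's vertex in $\Lambda_{q+1}$. There are at least $\Delta^{n-1}$ sequences of choices. By (6), the final vertex minus the initial vertex equals
$$\sum_{q=1}^{n-1}\big(\phi_{q+1}(w_q)-\phi_q(w_q)\big).$$
The coordinates of this sum that belong to state $1$ determine $w_1$. Given $w_1$, those that belong to state $2$ determine $w_2$, and so on. Distinct sequences thus end at distinct vertices of $\Lambda_n$. Therefore $\Delta^{n-1}\le M$, which implies $S^{1-1/n}\le nM$.

**Step 4: Conclusion.** Since $n\le s$, $W+1\le s$ and $s\le2^k$,
$$s'^{\,k(1-1/n)}\le ns\,(W+1)^{k+L+1}\le2^{k(L+3)}(W+1)^k.$$
Taking $k$-th roots gives $W+1\ge2^{-L-3}\big(s/(4k)\big)^{1-1/n}$, which proves the claim. ∎

### Proof of Corollary 6

All three lower bounds follow from Theorem 5.

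(a) Choose an integer $\kappa\ge3$ with $1/(4\kappa)\le\epsilon$, and let $m=\lceil\sqrt{s+1}\,\rceil\le s$. Theorem 1 and Lemma 3 give $G(m,m^\kappa)=O(m^{1+\kappa+2\epsilon})$. For $n\ge s^\kappa$, splitting the columns of $Y$ into groups of at most $m^\kappa$ yields
$$G(m,n)\le\lceil n/m^\kappa\rceil\,G(m,m^\kappa)=O(ns^{1/2+\epsilon}).$$
Since also $s^{7/2}\le n\sqrt s$, the second bound of Theorem 2 applies.

(b) For $\sigma\ge4$, Theorem 1 gives $\omega(\sigma/2,\sigma/2,1)=\frac\sigma2\,\omega(1,1,2/\sigma)=\sigma$. Apply the upper bound of Theorem 4.

(c) If $\omega=2$, then padding or cutting into square blocks gives $\omega(a,a,c)\le\max(2a,a+c)$. Apply the upper bound of Theorem 4 again. ∎

## D Proof of the Lower Bound without Hidden Output Layers

### Proof of Theorem 7

The upper bound is the construction of Svete et al. (2024). For the lower bound, let $T$ be generic, and let a network of width $W$ with $L=0$ satisfy (1) on all strings of length at most $n2^{Ws}+1$.

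**Step 1: Reading off the forward vector.** Choose $n$ distinct symbols $b_1,\dots,b_n$. By genericity, the matrix with columns $f_{b_1},\dots,f_{b_n}$ is invertible. Multiply the corresponding $n$ outputs by its inverse. This gives $E\in\mathbb R^{W\times n}$ and $d\in\mathbb R^n$ such that
$$h(u)E+d=c(u)\,x(u).$$

**Step 2: Fixing the active neurons.** Let $D(u,a)$ be the diagonal $0/1$ matrix that marks the positive coordinates of $h(u)U+v_a$. The tuple $(D(u,a))_{a\in\Sigma}$ takes at most $2^{Ws}$ values. Among the strings $o^t$ with $0\le t\le n2^{Ws}$, some $n+1$ strings $u_0,\dots,u_n$ therefore share one tuple $(D_a)_a$.

Put $y_i=h(u_i)U$, $\xi_i=x(u_i)$ and $g_a=v_aD_aE+d$. For all $i$ and $a$,
$$y_iD_aE+g_a=c(u_ia)\,\xi_iT_a. \tag{7}$$
Let $\mathbb K$ be the field generated by the entries of $T_o$, $E$, the $y_i$ and the $g_a$. Its transcendence degree is at most $n^2+nW+(n+1)W+ns$. It contains the entries of each $\xi_i$ and of the left-hand side of (7).

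**Step 3: Recovering the transition matrices.** Fix $a$, and write $c_i=c(u_ia)$ and $\zeta_i=c_i\xi_iT_a$. By (7), $\zeta_i\in\mathbb K^n$. By Lemma 11, $\xi_1,\dots,\xi_n$ form a basis, and $\xi_0=\sum_{i\ge1}\theta_i\xi_i$ with every $\theta_i\in\mathbb K$ non-zero.

Since $T_a$ is invertible, $\zeta_1,\dots,\zeta_n$ also form a basis of $\mathbb K^n$, and
$$\zeta_0=\sum_{i\ge1}\theta_i\frac{c_0}{c_i}\,\zeta_i.$$
Hence $c_0/c_i\in\mathbb K$ for all $i$. The matrix $c_0T_a$ maps each basis vector $\xi_i$ to $(c_0/c_i)\zeta_i\in\mathbb K^n$, so its entries lie in $\mathbb K$.

Adjoining one number per symbol to $\mathbb K$ thus gives a field that contains all $n^2s$ entries of $T$. It follows that
$$n^2s\le n^2+(2n+1)W+ns+s.$$
Using $n^2\le ns$, we obtain
$$W\ge\frac{(n^2-2n-1)\,s}{2n+1}\ge\frac{(n-3)\,s}{2}.$$
Lemma 10 transfers this bound to rational PFSAs. ∎
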